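# Dependent Randomized Rounding: Nonlinear Concentration and Exact Sampling by Cycle Flips

Claude

*Autonomous unpublished manuscript*

## Abstract

The edge-based, bit-wise and hybrid algorithms for the bipartite edge weight rounding problem give Chernoff bounds for sums of variables at a vertex. For nonlinear functions they can fail badly. We give an instance on which a 1-Lipschitz function of the edges at one vertex deviates from its mean by a constant fraction of the degree with probability at least $1/2$.

We propose a different approach. It moves between integral solutions by flipping alternating cycles found by loop-erased random walks. Its stationary distribution is the arborescence-weighted distribution of Niazadeh, Paes Leme and Schneider. For every instance with $n$ vertices and $m$ edges, we show that the chain has spectral gap $\Omega(1/m)$, whatever the weights. This yields an exact sampler using $O(m^2n)$ arithmetic operations and random choices in expectation.

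The resulting rounding preserves the marginals and changes each degree by less than one. It satisfies a bounded differences inequality for all functions of the edge variables, with a loss governed by the heaviest path or cycle. For 1-Lipschitz functions of the edges at $k$ vertices the loss is $O(k)$, which is optimal in the worst case. In addition, the variables at each vertex are strongly Rayleigh.

The algorithm works for flows in arbitrary graphs. With all weights equal to $1/2$, it yields an exactly uniform Euler tour of any undirected Eulerian graph in $O(m^2n)$ expected operations.

## 1 Introduction

In the randomized rounding method of Raghavan and Thompson [27], a vector $x\in[0,1]^m$ is replaced by a random $y\in\{0,1\}^m$ with $\Pr(y_i=1)=x_i$ for all $i$. If the $y_i$ are independent, Chernoff bounds show that weighted sums change little.

Independence gives much more than this. Every function that depends only mildly on each single variable is concentrated around its mean. Examples are the number of bins needed to pack the selected items and the size of a largest matching among them. We ask how much of this can be kept when the rounding has to respect hard constraints.

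### 1.1 Dependent Randomized Rounding

Srinivasan [28] showed how to round while preserving one cardinality constraint. Gandhi, Khuller, Parthasarathy and Srinivasan [15] extended this to the edge weights of a bipartite graph, with one constraint per vertex. Their *edge-based* algorithm randomizes the pipage rounding of Ageev and Sviridenko [2] and takes time $O(mn)$. Doerr [11] gave a *bit-wise* alternative. Doerr, Künnemann and Wahlström [12] compared the two, derandomized them and proposed a *hybrid*.

All three algorithms make the variables at a vertex negatively correlated, which suffices for Chernoff bounds. Pipage arguments also cover some structured nonlinear quantities, such as sums of positive semidefinite matrices [17]. Bounds for all linear functions are available if the hard constraints or the marginals are relaxed [3, 8].

For a single cardinality constraint more is known. Srinivasan's rounding is negatively associated when the order of its steps is fixed [13], though not in general [20]. Brändén and Jonasson [6] showed that the fixed-order version, as well as Sampford sampling, is *strongly Rayleigh*. This property implies the usual notions of negative dependence [5] and the concentration of Lipschitz functions [25]. In a bipartite graph, however, the steps available at one vertex depend on earlier random decisions elsewhere, so their order cannot be fixed.

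A different distribution on roundings was found by Niazadeh, Paes Leme and Schneider [22, 23] in their work on Bernoulli factories. It generalizes Sampford sampling to flows and has exactly the right marginals. They generate it by rejection, which in general takes exponential time. The recent factory of Paes Leme and Niazadeh [24] achieves the right marginals in time polynomial in the dimension and in $1/\min_i\min\{x_i,1-x_i\}$.

### 1.2 Our Work

We show that the distribution of [23] can be sampled exactly and efficiently, and that it has guarantees which the three pipage algorithms lack.

The sampler repeatedly rounds one edge afresh and repairs the two affected degrees along a loop-erased random walk. A step takes $O(n)$ expected time, and $O(m^2)$ steps suffice. Neither bound depends on the weights. A correction that is needed with exponentially small probability makes the output exact.

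Concerning rounding errors, we prove a Bernstein-type inequality for every function with bounded differences. It also applies to functions of the edges at several vertices, a case left aside in [12]. At each single vertex, the variables are strongly Rayleigh. Theorem 2.3 collects these statements.

All arguments hold for flows in arbitrary graphs. For weights $1/2$ we obtain an exactly uniform sampler for the Euler tours of an undirected graph, and an approximation scheme for their number (Section 4). Exact counting is #P-complete [7], and sampling has been a long-standing question [7, 29]. We know of no earlier exact polynomial-time sampler. A second route to approximate counting is to combine the bijection of Section 3.4 with the recent algorithm of Chen and Liu [9] for common bases of two matroids.

The key observation is that both the stationary weights and the transition rates of the chain are integrals of one log-concave function. In geometric language, the distribution is the vector of Wachspress coordinates of $x$, which are volumes in a polar polytope [19]. That log-concavity gives a spectral gap on the graph of a polytope is due to Izmestiev [18], and was used by Narayanan, Shah and Srivastava [21] to bound diameters. We derive the inequalities we need from Prékopa's theorem, in the manner of Bobkov and Ledoux [4]. Dissections of polytopes indexed by arborescences appear, for example, in [30].

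Our running time bound exceeds that of the edge-based algorithm by a factor of $m$, and we give no derandomization.

## 2 An Algorithm for the Bipartite Edge Weight Rounding Problem

Let $G=(V_1\dot\cup V_2,E)$ be a bipartite graph with $n$ vertices, $m$ edges and weights $x\in[0,1]^E$. Write $E_v$ for the set of edges at $v$, and $d_x(v)=\sum_{e\in E_v}x_e$. We look for a random $y\in\{0,1\}^E$ with $\mathbb E y=x$ that always satisfies $|d_y(v)-d_x(v)|<1$ for all $v$.

Running times count arithmetic operations, comparisons, uniform choices from a list and tosses of biased coins at unit cost.

**Flow instances.** Let $D=(V,E)$ be a connected directed multigraph without loops and with at least one edge. Let $A$ be its incidence matrix, with $+1$ at tails and $-1$ at heads. We call $(D,x)$ a *flow instance* if $x\in(0,1)^E$ and $Ax$ is integral. Its roundings are
$$\Omega=\{y\in\{0,1\}^E\mid Ay=Ax\}.$$
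Since $A$ is totally unimodular, the convex hull of $\Omega$ is $\{z\in[0,1]^E\mid Az=Ax\}$. No vertex has degree one, so $|E|\ge|V|$.

The bipartite problem reduces to this one. Direct all edges from $V_1$ to $V_2$ and add a vertex $o$. Join each $v$ with $d_x(v)\notin\mathbb Z$ to $o$ by an edge of weight $\lceil d_x(v)\rceil-d_x(v)$. This edge leaves $v$ if $v\in V_1$ and enters $v$ otherwise. Set aside the integral edges and round the remaining components independently. Each original degree then becomes its floor or its ceiling.

### 2.1 Where Pipage Rounding Fails

Let $k\ge8$ be even. Take a cycle $u_1w_1u_2w_2\dots u_kw_k$, and give the two cycle edges at $u_i$ weight $1/4$ for odd $i$ and $3/4$ for even $i$. Join a further vertex $v$ to every $u_i$ with weight $1/2$. The graph is bipartite and all fractional degrees are integral. Let $Y_i$ be the rounded value of $vu_i$, with indices modulo $k$.

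The edges whose last bit is one form the long cycle. Hence the bit-wise and hybrid algorithms must start with this cycle, and the edge-based algorithm may do so. Afterwards the fractional edges form the 4-cycles $vu_iw_iu_{i+1}$, either for all odd $i$ or for all even $i$. Each case has probability $1/2$, and the 4-cycles are then rounded independently.

Let $f$ count the odd $i$ with $Y_i=Y_{i+1}$. This function is 1-Lipschitz. It is zero in the first case and has mean $k/4$ in the second. So it lies $k/8$ below its mean with probability at least $1/2$. Negative association fails as well, because
$$\mathbb E(Y_1Y_2Y_5Y_6)=\tfrac1{32}>\tfrac1{64}=\mathbb E(Y_1Y_2)\,\mathbb E(Y_5Y_6).$$

### 2.2 The Arborescence Distribution

Fix a flow instance with $n$ vertices and $m$ edges. For $y\in\{0,1\}^E$, let $D_y$ arise from $D$ by reversing the edges with $y_e=1$. Put
$$w_y(e)=|x_e-y_e|,\qquad w_y(F)=\prod_{e\in F}w_y(e).$$
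If $y\in\Omega$, then $A(x-y)=0$. Thus the weights entering and leaving any vertex of $D_y$ have the same sum. In particular, $D_y$ is strongly connected.

A *cycle* of $D_y$ always means a simple directed cycle, viewed as an edge set. Flipping the variables on a cycle $C$ gives another rounding $y^C\in\Omega$, and $C$ is also a cycle of $D_{y^C}$. The edges on which $y$ differs from any $y'\in\Omega$ split into edge-disjoint cycles of $D_y$.

For $R\subseteq V$, let $\mathcal F_y(R)$ consist of the acyclic edge sets of $D_y$ in which exactly one edge leaves each vertex outside $R$ and none leaves a vertex of $R$. The members of $\mathcal F_y(\{r\})$ are the *arborescences* with root $r$. By the matrix-tree theorem, $\sum_{F\in\mathcal F_y(R)}w_y(F)$ is the principal minor of the weighted Laplacian of $D_y$ obtained by deleting $R$. For $y\in\Omega$, all row and column sums of this Laplacian vanish. Therefore
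$$\tau(y)=\sum_{T\in\mathcal F_y(\{r\})}w_y(T)$$
is positive and does not depend on $r$. Define
$$\mu(y)=\frac{\tau(y)}{w_y(E)},\qquad Z=\sum_{y\in\Omega}\mu(y),\qquad \pi(y)=\frac{\mu(y)}Z.$$

Let $\beta(y)=\prod_ex_e^{y_e}(1-x_e)^{1-y_e}$ be the probability of $y$ under independent rounding. Since $\beta(y)w_y(E)$ is constant, $\pi(y)$ is proportional to $\beta(y)\tau(y)$. This is the distribution of [23].

For a cycle $C$ of $D_y$, put
$$\kappa(y,C)=\sum_{F\in\mathcal F_y(V(C))}\frac1{w_y(E\setminus(F\cup C))}.$$
The last statement of the next lemma is due to [23].

**LEMMA 2.1.** *We have $\kappa(y,C)=\kappa(y^C,C)$, and $\sum_{C\ni e}\kappa(y,C)=w_y(e)\mu(y)$ for every edge $e$. Consequently, $\mathbb E_\pi y=x$.*

*Proof.* Neither the forests nor the weights in the definition of $\kappa$ involve edges of $C$. This gives the symmetry.

Let $r$ be the tail of $e$ in $D_y$. Adding $e$ to an arborescence with root $r$ gives a set $F\cup C$ with $e\in C$ and $F\in\mathcal F_y(V(C))$. This is a bijection, and the second identity follows. Finally,
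$$\sum_y\mu(y)(x_e-y_e)=\sum_y\sum_{C\ni e}(1-2y_e)\kappa(y,C)=0,$$
because the terms of $(y,C)$ and $(y^C,C)$ cancel. ∎

### 2.3 The Cycle-Flip Approach

To *test* an edge $e$, we round $x_e$ afresh. The test succeeds if the result differs from $y_e$, which happens with probability $w_y(e)$. One *flip step* from $y\in\Omega$ is the following.

1. With probability $1/2$, do nothing. Otherwise choose an edge $e$ uniformly and test it. If the test fails, do nothing.
2. Let $e$ lead from $u$ to $v$ in $D_y$. Start a walk at $v$ and run it until it reaches $u$. In each move, choose uniformly an edge incident to the current vertex. Traverse it if it leaves this vertex in $D_y$ and its test succeeds, and stay otherwise.
3. Erase the loops of the walk in the order in which they appear. The remaining path and $e$ form a cycle $C$. Replace $y$ by $y^C$.

Let $M$ be the transition matrix of this chain.

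**LEMMA 2.2.** *For every cycle $C$ of $D_y$,*
$$M(y,y^C)=\frac{|C|\,\kappa(y,C)}{2m\,\mu(y)}.$$
*Hence $M$ is reversible with respect to $\pi$. From any $y$, a step takes expected time $O(n)$.*

*Proof.* The walk leaves a vertex $z$ through an outgoing edge $a$ with probability $w_y(a)/\deg z$, where $\deg z$ counts all incident edges. By Wilson's theorem [31], its loop erasure is distributed as the path from $v$ to $u$ in a random arborescence $T$ with root $u$, chosen proportionally to the product of the transition probabilities. This product is proportional to $w_y(T)$.

By the bijection in Lemma 2.1, a given cycle $C\ni e$ therefore results with probability $\kappa(y,C)/(w_y(e)\mu(y))$. Step 2 is entered with the edge $e$ with probability $w_y(e)/(2m)$. Summing over $e\in C$ gives the formula.

Since incoming and outgoing weights balance, the walk has stationary distribution $\deg z/(2m)$. Let $H_e$ be its expected time from the head of $e$ to the tail of $e$ in $D_y$. The expected return time to $u$ is
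$$\frac{2m}{\deg u}=1+\sum_{e\text{ leaving }u}\frac{w_y(e)}{\deg u}H_e.\tag{2.1}$$
Multiplying by $\deg u$ and summing over $u$ gives $\sum_ew_y(e)H_e\le2mn$. So a step makes at most $n$ moves in expectation. Loop erasure takes amortized constant time per move. ∎

The full algorithm computes a suitable starting point, performs $5m^2$ flip steps and applies the correction of Section 3.2.

Two definitions are needed to state its guarantees. A function $f:\{0,1\}^E\to\mathbb R$ has *differences bounded by* $c\in\mathbb R_{\ge0}^E$ if changing only the variable of $e$ changes $f$ by at most $c_e$. A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. Binary random variables $(Y_i)$ are *strongly Rayleigh* if $\mathbb E\prod_iz_i^{Y_i}$ is stable.

**THEOREM 2.3.** *For every bipartite graph $G$ and every $x\in[0,1]^E$, the cycle-flip algorithm computes in expected time $O(m^2n)$ a random $y\in\{0,1\}^E$ with the following properties.*

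*(a) We have $\mathbb Ey=x$, and always $|d_y(v)-d_x(v)|<1$ for all $v$.*

*(b) Let $f$ have differences bounded by $c$. Let $\Lambda>0$ bound the sum of the $c_e$ on every simple path and simple cycle of $G$, and let $\sigma=\sum_ec_ex_e(1-x_e)$. Then for all $t>0$,*
$$\Pr\big(f(y)-\mathbb Ef(y)\ge t\big)\le\exp\Big(-\frac{t^2}{4\Lambda(4\sigma+t)}\Big).$$
*The same bound holds for the lower tail.*

*(c) For every vertex $v$, the variables $(y_e)_{e\in E_v}$ are strongly Rayleigh.*

The algorithm does not need to know $f$. If $f$ is a 1-Lipschitz function of the edges at $k$ vertices, we may take $\Lambda=2k$. No rounding can lose less in order of magnitude. Indeed, on a cycle of length $2k$ with weights $1/2$, the alternating sum of the variables is always $\pm k$, while $\sigma=k/2$.

The next section proves the theorem. Part (a) and the running time follow from Lemma 2.1 and Theorem 3.4. Parts (b) and (c) are shown in Sections 3.3 and 3.4.

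## 3 Analysis of the Cycle-Flip Approach

We keep the flow instance fixed. Expectations and variances refer to $\pi$.

### 3.1 A Log-concave Model

Let $Q=\mathbb R^E/\{A^{\mathsf T}p\mid p\in\mathbb R^V\}$, a space of dimension $d=m-n+1$. Given a spanning tree $T$, each class has exactly one representative that vanishes on $T$. This identifies $Q$ with $\mathbb R^{E\setminus T}$. The change of coordinates between two trees is integral in both directions. Hence all trees define the same Lebesgue measure $d\theta$ on $Q$.

The pairing $\langle\theta,z\rangle$ is well defined for $\theta\in Q$ and $z\in\ker A$. Put
$$\varphi(\theta)=\max_{y\in\Omega}\langle\theta,y-x\rangle,\qquad N_y=\{\theta\in Q\mid\langle\theta,y-x\rangle=\varphi(\theta)\}.$$
The convex hull of $\Omega$ contains a neighborhood of $x$ in $x+\ker A$. So $\varphi$ grows at least linearly in every direction. The cones $N_y$ cover $Q$ and overlap in null sets.

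For $y'\ne y$, let $d\eta$ be the measure on the hyperplanes $\langle\theta,y'-y\rangle=s$ for which $d\theta=d\eta\,ds$. Define
$$J(y,y')=J(y',y)=\int_{N_y\cap N_{y'}}e^{-\varphi}\,d\eta.$$

Given $y$, we regard $\ell_e=(2y_e-1)\theta_e$ as the *length* of $e$ in $D_y$. Writing $\ell(C)=\sum_{e\in C}\ell_e$, we have
$$\langle\theta,y-x\rangle=\sum_ew_y(e)\ell_e,\qquad\langle\theta,y^C-y\rangle=-\ell(C).\tag{3.1}$$
Let $g_e(\theta)$ be the length of a shortest cycle of $D_y$ through $e$.

**LEMMA 3.1.** *Let $y\in\Omega$.*

*(i) $\int_{N_y}e^{-\varphi}d\theta=\mu(y)$.*

*(ii) If $\theta$ has density $e^{-\varphi}/\mu(y)$ on $N_y$, then $g_e(\theta)$ is exponentially distributed with rate $w_y(e)$.*

*(iii) $J(y,y^C)=\kappa(y,C)$ for every cycle $C$ of $D_y$, and $J(y,y')=0$ for all other $y'\neq y$.*

*Proof.* By (3.1) and the decomposition into cycles, $\theta\in N_y$ holds exactly if $D_y$ has no cycle of negative length. Adding $A^{\mathsf T}p$ to $\theta$ adds $p(v)-p(u)$ to the length of an edge from $u$ to $v$ in $D_y$.

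Fix a root $r$. Such a change adds $p(r)-p(u)$ to the distance from $u$ to $r$. So every class in $N_y$ has exactly one representative in which all distances to $r$ are zero. We call it *reduced*. A length function is reduced exactly if it is nonnegative and vanishes on some arborescence with root $r$.

(i) It follows that $N_y$ is the union, over $T\in\mathcal F_y(\{r\})$, of the orthants $\{\ell\ge0,\ \ell|_T=0\}$. A class lying in the orthants of two different trees $T,T'$ has only one reduced representative. This representative then also vanishes on $T'\setminus T$, so the overlaps are null sets. By (3.1), the integral over the orthant of $T$ is $1/w_y(E\setminus T)$. These numbers sum to $\mu(y)$.

(ii) Take as $r$ the tail of $e$ in $D_y$. Then $g_e$ is the reduced length $\ell_e$. No arborescence with root $r$ contains $e$. Hence on each orthant, $\ell_e$ is a free coordinate, and it is exponential with rate $w_y(e)$.

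(iii) On $N_y\cap N_{y'}$, each cycle in a decomposition of the difference of $y$ and $y'$ has length zero. If there are at least two such cycles, this set has codimension at least two, and $J(y,y')=0$.

Now let $y'=y^C$. Choose $e\in C$ and take its tail as $r$. The reduced lengths in $N_y\cap N_{y'}$ are those that vanish on $C$. They are exactly the $\ell\ge0$ that vanish on $F\cup C$ for some $F\in\mathcal F_y(V(C))$. For one direction, take an arborescence of length zero and delete the edges leaving vertices of $C$. For the other, note that $T=(F\cup C)\setminus\{e\}$ is an arborescence with root $r$.

In the coordinates of this $T$ we have $\langle\theta,y'-y\rangle=-\ell_e$. Thus $d\eta$ is Lebesgue measure in the remaining coordinates, and $F$ contributes $1/w_y(E\setminus(F\cup C))$. As in (i), different forests overlap in null sets. ∎

For $f:\Omega\to\mathbb R$ with $\mathbb Ef=0$, consider
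$$\Phi(\lambda)=\int_Q\exp\Big(-\max_{y\in\Omega}\big(\langle\theta,y-x\rangle-\lambda f(y)\big)\Big)\,d\theta.$$
The integrand is log-concave in $(\theta,\lambda)$. By Prékopa's theorem [26], integrating out variables preserves log-concavity. So $\Phi$ is log-concave, and $\Phi(0)=Z$ by Lemma 3.1(i).

**LEMMA 3.2.** *If $\mathbb Ef=0$, then $\Phi(\lambda)\le Z$ for all $\lambda$, and*
$$\operatorname{Var}f\le\frac1{2Z}\sum_{y\in\Omega}\sum_C\kappa(y,C)\big(f(y^C)-f(y)\big)^2.\tag{3.2}$$

*Proof.* For $s=(s_{y'})_{y'\ne y}$, let $I_y(s)$ be the integral of $e^{-\langle\theta,y-x\rangle}$ over the polyhedron
$$\{\theta\mid\langle\theta,y'-y\rangle\le s_{y'}\text{ for all }y'\ne y\}.$$
On this polyhedron the integrand is at most $e^{\|s\|_\infty-\varphi(\theta)}$. By Fubini's theorem, $I_y$ is, as a function of $s_{y'}$, an antiderivative of the $\eta$-integral over the face $\langle\theta,y'-y\rangle=s_{y'}$.

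No two of the vectors $y'-y$ are parallel, as all points of $\Omega$ are binary. Hence the other bounding hyperplanes meet this face in $\eta$-null sets. By dominated convergence, the integral over the face is continuous in $s$. Therefore $I_y$ is continuously differentiable, with
$$I_y(0)=\mu(y),\qquad\frac{\partial I_y}{\partial s_{y'}}(0)=J(y,y').$$

For each $\lambda$, the maximizer in the definition of $\Phi$ is unique for almost all $\theta$. Dominated convergence gives
$$\Phi'(\lambda)=\sum_yf(y)e^{\lambda f(y)}\,I_y\Big(\big(\lambda(f(y')-f(y))\big)_{y'\ne y}\Big).$$
In particular, $\Phi'(0)=Z\,\mathbb Ef=0$. Being log-concave, $\Phi$ is maximal at $0$. This proves the first claim and shows that
$$\begin{aligned}0\ge\Phi''(0)&=\sum_y\mu(y)f(y)^2+\sum_{y\ne y'}J(y,y')f(y)\big(f(y')-f(y)\big)\\&=Z\operatorname{Var}f-\frac12\sum_{y\ne y'}J(y,y')\big(f(y')-f(y)\big)^2.\end{aligned}$$
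Lemma 3.1(iii) completes the proof. ∎

### 3.2 Running Times

Every cycle has at least two edges. Lemma 2.2 and (3.2) therefore give, for all $f$,
$$\frac12\sum_{y,y'}\pi(y)M(y,y')\big(f(y')-f(y)\big)^2\ge\frac1m\operatorname{Var}f.$$
Thus $M$ has spectral gap at least $1/m$. Its eigenvalues are nonnegative, since it stays put with probability at least $1/2$. By the standard $L^2$ estimate, the distribution $\nu$ after $N$ steps from $y_0$ satisfies
$$\sum_y|\nu(y)-\pi(y)|\le e^{-N/m}\,\pi(y_0)^{-1/2}.\tag{3.3}$$
It remains to find a starting point that is not too unlikely.

**LEMMA 3.3.** *In time $O(mn)$ one can find $y_0\in\Omega$ with $\pi(y_0)\ge4^{-m}$.*

*Proof.* Let $\tau_0=\sum_T\prod_{e\in T}x_e(1-x_e)$, where $T$ ranges over the undirected spanning trees. Requiring $T$ to be an arborescence of $D_y$ with root $r$ determines $y$ on $T$. Each $e\in T$ then contributes $x_e(1-x_e)$ to $\beta(y)w_y(T)$. The remaining factors sum to at most one over the choices of $y$ outside $T$. Hence $\sum_{y\in\Omega}\beta(y)\tau(y)\le\tau_0$.

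Let $L$ be the Laplacian of $D_y$ with row and column $r$ deleted. Since the weights balance, its symmetric part $L_s$ is the corresponding minor matrix of the undirected Laplacian with weights $w_y/2$. This matrix is positive definite. Moreover, $L_s^{-1/2}LL_s^{-1/2}$ is the identity plus a real skew-symmetric matrix, and so has determinant at least one. Using $w_y(e)\ge x_e(1-x_e)$, we get
$$\tau(y)=\det L\ge\det L_s\ge2^{1-n}\tau_0.$$
Thus $\pi(y)\ge2^{1-n}\beta(y)$ for all $y\in\Omega$.

The affine function $z\mapsto\sum_e\big(z_e\ln x_e+(1-z_e)\ln(1-x_e)\big)$ equals $\ln\beta$ on $\Omega$ and is at least $-m\ln2$ at $x$. Apply deterministic pipage rounding [2] to it. That is, repeatedly find an undirected cycle of fractional edges and push flow around it until an edge becomes integral, in a direction that does not decrease the function. The direction can be found by comparing two products. This takes time $O(mn)$ and ends with $\beta(y_0)\ge2^{-m}$. ∎

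By (3.3), $O(m(m+\log(1/\varepsilon)))$ steps from $y_0$ achieve error $\varepsilon$. To remove the error we use a known device, namely an exhaustive computation that is run very rarely (see [16]).

**THEOREM 3.4.** *For every flow instance, an exact sample from $\pi$ can be generated in expected time $O(m^2n)$.*

*Proof.* Let $Y$ be the state after $N=5m^2$ steps from $y_0$, and let $\nu$ be its distribution. By (3.3),
$$\sum_y|\nu(y)-\pi(y)|\le2^me^{-5m}\le\varepsilon:=2^{-6m}.$$

Suppose we reject $Y$ with probability $\rho(Y)=(1-\pi(Y)/\nu(Y))_+$, where $a_+=\max\{a,0\}$. After a rejection, we output a sample drawn proportionally to $(\pi-\nu)_+$. The output then has distribution $\min\{\nu,\pi\}+(\pi-\nu)_+=\pi$.

We have $\rho(y)\le\varepsilon/\pi(y)$, and so
$$\rho(y)\le B(y):=\min\{1,\ \varepsilon4^m\mu(y_0)/\mu(y)\}.$$
Two determinants give $B(Y)$ in time $O(n^3+m)$. With probability $1-B(Y)$ we output $Y$ at once. Otherwise we list $\Omega$, compute $\pi$, $M$ and $\nu$ exactly, and reject with probability $\rho(Y)/B(Y)$.

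The exhaustive computation takes $4^mm^{O(1)}$ operations. It is reached with probability
$$\sum_y\nu(y)B(y)\le\varepsilon+\sum_y\pi(y)B(y)\le\varepsilon+\varepsilon4^m|\Omega|\le2\cdot8^{-m}.$$
Its expected cost is therefore $O(1)$. The flip steps cost $O(m^2n)$ by Lemma 2.2. ∎

### 3.3 Rounding Errors

Let $f$ have differences bounded by $c$. Let $\Lambda>0$ bound $c(C)=\sum_{e\in C}c_e$ on every simple cycle of the undirected graph underlying $D$. Put
$$W(y)=\sum_ec_ew_y(e).$$
By Lemma 2.1, $\mathbb EW=2\sigma$.

**LEMMA 3.5.** *For all $\lambda\ge0$, we have $\mathbb E\exp\big(\lambda(f-\mathbb Ef)-\lambda^2\Lambda W/2\big)\le1$.*

*Proof.* Assume $\mathbb Ef=0$, and let $\theta\in N_y$. Every cycle $C$ of $D_y$ satisfies $\ell(C)\ge g_e\ge0$ for all $e\in C$. Since $c(C)\le\Lambda$, it follows that
$$\lambda c(C)-\ell(C)\le\sum_{e\in C}c_e(\lambda-g_e/\Lambda).$$
Given $y'\in\Omega$, sum this over edge-disjoint cycles that transform $y$ into $y'$. With (3.1) we obtain
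$$\langle\theta,y'-x\rangle-\lambda f(y')\le\varphi(\theta)-\lambda f(y)+R(\theta),$$
where $R(\theta)=\sum_ec_e(\lambda-g_e(\theta)/\Lambda)_+$.

Give $\theta$ the density $e^{-\varphi}/\mu(y)$ on $N_y$. By Lemma 3.1(ii), the density of $g_e$ is at most $w_y(e)$. So the mean of $R$ is at most
$$\sum_ec_ew_y(e)\int_0^{\lambda\Lambda}(\lambda-s/\Lambda)\,ds=\lambda^2\Lambda W(y)/2.$$
Lemma 3.2 and Jensen's inequality now yield
$$Z\ge\Phi(\lambda)\ge\sum_ye^{\lambda f(y)}\int_{N_y}e^{-\varphi-R}\,d\theta\ge\sum_y\mu(y)\,e^{\lambda f(y)-\lambda^2\Lambda W(y)/2}.\qquad∎$$

*Proof of Theorem 2.3(b).* First consider one flow instance. The function $W$ itself has differences bounded by $c$. Applying Lemma 3.5 to it with $\lambda=1/\Lambda$ gives $\mathbb Ee^{W/(2\Lambda)}\le e^{2\sigma/\Lambda}$. By Jensen's inequality, $\mathbb Ee^{sW}\le e^{4\sigma s}$ for $0\le s\le1/(2\Lambda)$.

For $0\le\lambda\le1/(2\Lambda)$, the Cauchy–Schwarz inequality and Lemma 3.5 then give
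$$\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\Big(\mathbb Ee^{2\lambda(f-\mathbb Ef)-2\lambda^2\Lambda W}\Big)^{1/2}\Big(\mathbb Ee^{2\lambda^2\Lambda W}\Big)^{1/2}\le e^{4\sigma\Lambda\lambda^2}.\tag{3.4}$$

In the bipartite problem, set $c_e=0$ on the edges at $o$. Deleting these edges from a simple cycle leaves a simple path or cycle of $G$. Hence $\Lambda$ is a valid bound for each component.

Expose the independent components one at a time. Fixing the earlier ones and averaging over the later ones preserves the bounds on the differences. So (3.4) applies conditionally to each component, with its share of $\sigma$. Multiplying these bounds gives (3.4) for the whole rounding.

Markov's inequality with $\lambda=t/(\Lambda(8\sigma+2t))$ now bounds the upper tail by $e^{-\lambda t/2}$, as claimed. For the lower tail, use $-f$. ∎

### 3.4 Negative Dependence at a Vertex

We use the following known facts [5, 10].

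- The spanning tree polynomial $\sum_S\prod_{a\in S}z_a$ of a connected graph is stable.
- A stable polynomial stays stable or becomes zero when variables are scaled by positive numbers, identified or set to zero, and when it is differentiated. In particular, this holds when we take the coefficient of a power of one variable.
- The strongly Rayleigh property is preserved by passing to a subfamily, adding constant variables and complementing all variables.

**THEOREM 3.6.** *Let $y$ have distribution $\pi$, and let $v$ be a vertex of the flow instance. Then the indicators of the events "$e$ enters $v$ in $D_y$", for $e\in E_v$, are strongly Rayleigh.*

*Proof.* Subdivide every edge $e$ of $D$ by a midpoint. Give the half at its tail weight $x_e$ and the half at its head weight $1-x_e$.

Let $S$ be a spanning tree of the subdivided graph, rooted at $v$. Direct each original edge toward the parent of its midpoint. This orientation is $D_y$ for a unique $y\in\{0,1\}^E$. The edges with both halves in $S$ form an arborescence $T$ of $D_y$ with root $v$. Conversely, $(y,T)$ determines $S$: take both halves of each edge of $T$, and for each other edge the half at its head in $D_y$. This is a bijection, and the product of the weights in $S$ is $\beta(y)w_y(T)$.

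The in-degree of $u$ in $D_y$ equals its in-degree in $D$ plus $(Ay)_u$. For $u\ne v$, the degree of $u$ in $S$ is one more than this. Since the entries of $Ay$ sum to zero, the condition $y\in\Omega$ says exactly that every original vertex $u\ne v$ has a prescribed degree $b_u$ in $S$. The halves at $v$ that lie in $S$ are those of the edges entering $v$ in $D_y$.

Take the weighted spanning tree polynomial of the subdivided graph. For each original vertex $u\ne v$, identify the variables of all halves at $u$ with one variable $s_u$, and take the coefficient of $s_u^{b_u}$. What remains is
$$\sum_{y\in\Omega}\beta(y)\tau(y)\prod_{e\text{ enters }v\text{ in }D_y}z_e.$$
This polynomial is nonzero, and hence stable. Up to a positive factor, it is the generating polynomial of the indicators. ∎

In the bipartite problem, these indicators are $y_e$ for $v\in V_1$ and $1-y_e$ for $v\in V_2$. All fractional edges at $v$ lie in one component. Dropping the edge to $o$ and adding the integral edges proves Theorem 2.3(c).

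By [5], the variables at each vertex are therefore negatively associated, also after conditioning on the values of some of them. Moreover, for each $S\subseteq E_v$, the generating polynomial of $\sum_{e\in S}y_e$ has only real roots. So this sum is distributed as a sum of independent binary variables.

## 4 Euler Tours

Half-integral weights are the basic case of the bit-wise approach. For them, the distribution $\pi$ has a classical meaning.

Let $H$ be a connected loopless undirected multigraph with $n\ge2$ vertices, $m$ edges and even degrees. An *Euler tour* is a closed walk using each edge once. We regard tours up to cyclic shift and keep their direction.

Orient $H$ arbitrarily and put $x_e=1/2$ for all $e$. This is a flow instance. The graphs $D_y$ with $y\in\Omega$ are exactly the orientations of $H$ in which every in-degree equals the out-degree. If $a(y)$ is the number of arborescences of $D_y$ with a fixed root, then $\mu(y)=2^da(y)$, where $d=m-n+1$.

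**THEOREM 4.1.** *An exactly uniform Euler tour of $H$ can be generated in expected time $O(m^2n)$. The number of Euler tours has a fully polynomial randomized approximation scheme.*

*Proof.* Every tour induces one orientation $D_y$. Fix a root $r$ and an edge leaving it in $D_y$. By the BEST theorem [1], the tours of $D_y$ correspond bijectively to an arborescence with root $r$ together with an ordering of the outgoing edges at each vertex. At $r$ the fixed edge has to come first, and elsewhere the tree edge has to come last. So $D_y$ has $\Gamma a(y)$ tours, where
$$\Gamma=\prod_v(\deg v/2-1)!$$
does not depend on $y$. Thus the orientation of a uniform tour has distribution $\pi$.

Sample $y$ by Theorem 3.4. Then sample a uniform arborescence by Wilson's algorithm [31], and choose the orderings uniformly. By (2.1), $H_e\le4m$ for every edge. Going backwards along a directed path from $r$, we see that the walk reaches $r$ from any vertex in expected time at most $4mn$. Wilson's algorithm runs fewer than $n$ walks, so it takes expected time $O(mn^2)$. This proves the first claim.

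The number of tours is $2^{-d}\Gamma Z$. Let $K=\{\theta\in Q\mid\varphi(\theta)\le1\}$. Since $\varphi$ is positively homogeneous, Lemma 3.1(i) gives
$$Z=\int_Qe^{-\varphi}\,d\theta=d!\,\operatorname{vol}K.$$
The body $K$ is convex, and membership can be decided by linear programming. In the coordinates of a spanning tree,
$$\|\theta\|_\infty/2\le\varphi(\theta)\le\|\theta\|_1/2.$$
The lower bound holds because pushing half a unit in either direction around a fundamental cycle keeps $x$ in the convex hull of $\Omega$. Hence $K$ lies between two known balls whose radii have polynomial ratio. The algorithm of Dyer, Frieze and Kannan [14] approximates the volume of such a body to within $1\pm\varepsilon$ in randomized time polynomial in $m$ and $1/\varepsilon$. ∎

## References

[1] T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 28:203–217, 1951.

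[2] A. A. Ageev and M. I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 8:307–328, 2004.

[3] N. Bansal. On a generalization of iterated and randomized rounding. In *STOC*, 2019.

[4] S. G. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.*, 10:1028–1052, 2000.

[5] J. Borcea, P. Brändén, and T. M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22:521–567, 2009.

[6] P. Brändén and J. Jonasson. Negative dependence in sampling. *Scand. J. Stat.*, 39:830–838, 2012.

[7] G. Brightwell and P. Winkler. Counting Eulerian circuits is #P-complete. In *ALENEX/ANALCO*, 2005.

[8] C. Chekuri, J. Vondrák, and R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. In *SODA*, 2011.

[9] X. Chen and K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.

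[10] Y.-B. Choe, J. G. Oxley, A. D. Sokal, and D. G. Wagner. Homogeneous multivariate polynomials with the half-plane property. *Adv. Appl. Math.*, 32:88–187, 2004.

[11] B. Doerr. Generating randomized roundings with cardinality constraints and derandomizations. In *STACS*, pp. 571–583, 2006.

[12] B. Doerr, M. Künnemann, and M. Wahlström. Dependent randomized rounding: the bipartite case. In *ALENEX*, 2011.

[13] D. Dubhashi, J. Jonasson, and D. Ranjan. Positive influence and negative dependence. *Combin. Probab. Comput.*, 16:29–41, 2007.

[14] M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 38:1–17, 1991.

[15] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *J. ACM*, 53:324–360, 2006.

[16] A. Göbel, J. Liu, P. Manurangsi, and M. Pappik. Perfect sampling from rapid mixing. Preprint, 2024.

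[17] N. J. A. Harvey and N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. In *SODA*, 2014.

[18] I. Izmestiev. The Colin de Verdière number and graphs of polytopes. *Israel J. Math.*, 178:427–444, 2010.

[19] T. Ju, S. Schaefer, J. Warren, and M. Desbrun. A geometric construction of coordinates for convex polyhedra using polar duals. In *Symposium on Geometry Processing*, 2005.

[20] J. B. Kramer, J. Cutler, and A. J. Radcliffe. Negative dependence and Srinivasan's sampling process. *Combin. Probab. Comput.*, 20:347–361, 2011.

[21] H. Narayanan, R. Shah, and N. Srivastava. A spectral approach to polytope diameter. arXiv:2101.12198, 2021.

[22] R. Niazadeh, R. Paes Leme, and J. Schneider. Combinatorial Bernoulli factories. arXiv:2011.03865, 2020.

[23] R. Niazadeh, R. Paes Leme, and J. Schneider. Bernoulli factories for flow-based polytopes. arXiv:2207.08965, 2022.

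[24] R. Paes Leme and R. Niazadeh. Combinatorial Bernoulli factories with polynomially many coins. arXiv:2611.17223, 2026.

[25] R. Pemantle and Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.*, 23:140–160, 2014.

[26] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.

[27] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7:365–374, 1987.

[28] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. In *FOCS*, pp. 588–597, 2001.

[29] P. Tetali and S. Vempala. Random sampling of Euler tours. *Algorithmica*, 30:376–385, 2001.

[30] L. Tóthmérész. A geometric proof for the root-independence of the greedoid polynomial of Eulerian branching greedoids. *J. Combin. Theory Ser. A*, 2024.

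[31] D. B. Wilson. Generating random spanning trees more quickly than the cover time. In *STOC*, pp. 296–303, 1996.
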